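# A sharp kernel condition for convergence of the block inertial Bregman proximal algorithm on symmetric nonnegative matrix tri-factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block inertial Bregman proximal algorithm (BIBPA) lets each block use its own kernel, which may depend on the other blocks. We ask whether this choice can decide between convergence and divergence on symmetric nonnegative matrix tri-factorization (SymTriNMF), $X\approx UVU^T$. We consider the original kernels and their enlargements by higher powers of $\|U\|$, all of which satisfy block relative smoothness with the same constants. We prove that BIBPA converges for all data and all starting points if and only if the degree in $\|U\|$ of the kernel of $V$ is at most that of the kernel of $U$. No boundedness assumption is made, and inertia and dynamic step-sizes are allowed. The original kernels lie exactly on the boundary of this condition. Beyond it, the iterates tend to infinity from an open set of starting points, already for the graph with one edge.

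**Keywords.** Block Bregman proximal algorithm, block relative smoothness, unbounded iterates, Łojasiewicz inequality, symmetric nonnegative matrix tri-factorization.

## 1. Introduction

We study the algorithm BIBPA of Ahookhosh, Hien, Gillis and Patrinos [1] on the application for which they designed its kernels, SymTriNMF. The distinctive feature of BIBPA is that the blocks $U$ and $V$ use different nonseparable kernels $h_1$ and $h_2$. Block relative smoothness constrains each kernel separately, and only from below. Enlarging a kernel preserves it and makes the corresponding step more cautious. This suggests that the choice among admissible kernels affects only the speed of the method.

The convergence theorem of [1], like its Euclidean predecessors [2, 5], assumes that the iterates are bounded. The sufficient condition given there is boundedness of the level sets. It fails for SymTriNMF, whose objective is constant along $(tU,t^{-2}V)$. We therefore ask: *for which admissible kernels does BIBPA actually converge on SymTriNMF?*

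### 1.1. Contribution

Let $\nu_i\ge4$ be the degree of $h_i$ in $\|U\|$ (Assumption 2.1). The kernels of [1] have $\nu_1=\nu_2=4$.

1. (*Unconditional convergence*) If $\nu_2\le\nu_1$, every sequence generated by BIBPA has finite length and converges to a critical point (Theorem 3.9). In particular, the boundedness assumption is unnecessary for the SymTriNMF method of [1].

2. (*Divergence for all other degrees*) If $\nu_2>\nu_1$, there are a $2\times2$ adjacency matrix and an open set of starting points from which $\|U^k\|\to\infty$ (Theorem 4.1). This happens for all admissible step-sizes and inertial parameters, although an exact factorization exists.

Convergence is thus not monotone in the kernels. Adding an arbitrarily small multiple of $\|U\|^{4.01}\|V\|^2$ to the kernel $h_2$ of [1] destroys it. Adding the same term to $h_1$ as well restores it.

### 1.2. Related works

Later block Bregman methods, such as [10], retain the boundedness assumption. Josz [11] removed it for the gradient method when the continuous trajectories are bounded. Josz, Lai and Li [12] obtained convergence of the projected gradient method for nonnegative matrix factorization, with step-sizes below a non-explicit threshold. Yang [18] recently designed a controlled block method whose guarantees do not assume bounded iterates and which applies to several factorization models. These results concern other algorithms. To our knowledge, neither direction of our criterion was known.

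Boundedness of trajectories is usually derived from balancing laws [8, 16]. We do not use such a law, since dynamic step-sizes and nonseparable kernels do not preserve it. We adapt instead the characteristic exponents that Kurdyka, Mostowski and Parusiński [14] introduced for Thom's gradient conjecture; see [9, 6] for gradient flows at infinity. The finiteness argument in Proposition 2.4 and the comparison of the objective with a power of the radius are their ideas. Our use of a scaling direction near the set $UVU^T=0$ is in the spirit of [13], and the bound on the rank-one terms by nonnegativity is as in [15]. The divergent example is modelled on matrix scaling without total support [17].

### 1.3. Organization

Section 2 introduces the kernels and a substitute for the Łojasiewicz inequality at infinity. Section 3 proves convergence, and Section 4 proves divergence. Section 5 contains final remarks.

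## 2. Problem statement and block kernels

Given a symmetric $X\in\mathbb R^{m\times m}$, we minimize
$$\Phi(U,V)=f(U,V)+\delta_{U\ge0}+\delta_{V\ge0},\qquad f(U,V)=\tfrac12\|X-UVU^T\|^2,$$
over $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{r\times r}$. Matrices carry the Frobenius norm.

**Assumption 2.1** (requirements on the kernels)**.** For some $a_1,a_2,b_1,\varepsilon_1,\varepsilon_2>0$,
$$h_1=P_1(\|U\|)\|V\|^2+\tfrac{b_1}2\big(\|X\|\|V\|+\varepsilon_1\big)\|U\|^2,\qquad h_2=\big(P_2(\|U\|)+\tfrac{a_2\varepsilon_2}2\big)\|V\|^2 .$$
Here $P_1(t)-\frac{a_1}4t^4$ and $P_2(t)-\frac{a_2}2t^4$ are finite sums of terms $ct^\nu$ with $c>0$ and real $\nu>4$. The largest exponent in $P_i$ is denoted by $\nu_i$.

Empty sums give the kernels of [1]. Degrees below four are incompatible with block relative smoothness: already for $m=r=1$, we have $\partial_V^2f=U^4$ and $\partial_U^2f=6U^2V^2-2XV$.

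### 2.1. Notation

We write $x=(x_1,x_2)=(U,V)$, denote the columns of $U$ by $u_j$, and set
$$Y=UVU^T,\qquad E=\langle Y-X,Y\rangle,\qquad \rho_1=p=\|U\|,\qquad \rho_2=q=\|V\|,\qquad s=p^2q .$$
The degrees of $Y$ in the two blocks are $e_1=2$ and $e_2=1$. Note that $\|Y\|\le s$.

We have $\nabla_ih_i=\tau_ix_i$, where
$$\tau_1=q^2P_1'(p)/p+b_1(\|X\|q+\varepsilon_1),\qquad \tau_2=2P_2(p)+a_2\varepsilon_2 .$$
Put $\sigma_1=b_1\varepsilon_1$, $\sigma_2=a_2\varepsilon_2$, $w_i=\rho_i^2\tau_i$ and $W=\max\{w_1,w_2\}$. Then
$$\tau_i\ge\sigma_i,\qquad \tau_iI\preceq\nabla^2_{ii}h_i\preceq C\tau_iI,\qquad w_i\ge a_is^2 .\tag{2.1}$$
The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

For $x\ge0$, the set $\partial\Phi(x)$ consists of the vectors $v=\nabla f(x)+n$ with $n\le0$ and $n=0$ on the support of $x$. For such a $v$, we define
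$$G=p\|v_1\|+q\|v_2\| .$$

We use the following standard facts [3, 7]. Sets defined by first-order formulas from semialgebraic sets are semialgebraic, and curve selection and semialgebraic choice hold. A semialgebraic function $\psi$ on $(0,t_0)$ is $\mathcal C^1$ near $0$. It either vanishes there, or satisfies $\psi\sim bt^\mu$ and $t\psi'/\psi\to\mu$ with $b\neq0$ and $\mu\in\mathbb Q$. In particular, $t\psi'\to0$ if $\psi$ is bounded.

### 2.2. Block relative smoothness and scaling

Fix $L_1\ge\max\{6/a_1,2/b_1\}$ and $L_2\ge1/a_2$, as in [1].

**Proposition 2.2** (block relative smoothness)**.** *If $x$ and $y$ differ only in block $i$, then*
$$|f(y)-f(x)-\langle\nabla_if(x),y_i-x_i\rangle|\le L_iD_{h_i}(y,x),$$
*where $D_{h_i}(y,x)=h_i(y)-h_i(x)-\langle\nabla_ih_i(x),y_i-x_i\rangle$.*

*Proof.* The second derivatives of $f$ in a direction $Z$ of the first and of the second block are
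$$\|ZVU^T+UVZ^T\|^2+2\langle Y-X,ZVZ^T\rangle\qquad\text{and}\qquad\|UZU^T\|^2 .$$
Their absolute values are at most $(6p^2q^2+2\|X\|q)\|Z\|^2$ and $p^4\|Z\|^2$, hence at most $L_i\tau_i\|Z\|^2$. Now use (2.1). ∎

**Lemma 2.3** (scaling identities)**.** *Let $v\in\partial\Phi(x)$, and let $\chi$ be a diagonal $r\times r$ matrix. Then*
$$\langle v_i,x_i\rangle=e_iE,\qquad \langle v_1,U\chi\rangle=\langle v_2,\chi V+V\chi\rangle .$$

*Proof.* For $v=\nabla f(x)$, the first identity is Euler's. The second follows by differentiating the constant function $t\mapsto f(Ue^{t\chi},e^{-t\chi}Ve^{-t\chi})$. All test directions vanish outside the support of $x$, so the normal part $n$ contributes nothing. ∎

### 2.3. Motivating example: the graph with one edge

Consider
$$X_\circ=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad V_\circ=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad U_a=\begin{pmatrix}a&0\\0&a^{-1}-a^3\end{pmatrix},\qquad a\downarrow0 .$$
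For $X=X_\circ$, the minimum value $0$ is attained at $(I,X_\circ)$. At $(U_a,V_\circ)$, we find
$$f=\tfrac12a^4+a^8,\qquad \nabla_Uf=2\begin{pmatrix}a^7&a^3\\-a^5&-a^5\end{pmatrix},\qquad \nabla_Vf=O(a^4).$$
The entry $2a^3$ can be cancelled by a normal vector, which gives $G=O(f)$. Hence SymTriNMF satisfies no Łojasiewicz inequality $G\ge cf^\theta$ with $\theta<1$ on its unbounded level sets. The next result describes all possible failures of this kind.

**Proposition 2.4** (Łojasiewicz alternative)**.** *Let $f^\star<f(0)$ and $\phi=f-f^\star$. There is a finite set $\mathcal E$ of positive rationals with the following property. For every rational $\eta>0$ there is $\epsilon_0\in(0,1)$ such that, whenever $v\in\partial\Phi(x)$, $0<\phi<\epsilon_0$ and $G\le\phi^{1-\epsilon_0}$, some $\ell\in\mathcal E$ satisfies*
$$|E/\phi+\ell|\le\eta\qquad\text{and}\qquad s^{\ell+\eta}\phi\ge1 .\tag{2.2}$$

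*Proof.* Let $\mathcal Z$ be the semialgebraic set of pairs $(x,v)$ with $v\in\partial\Phi(x)$ and $0<\phi<(f(0)-f^\star)/2$. On $\mathcal Z$ we have $\langle X,Y\rangle\ge f(0)-f\ge c$, so $s\ge c$.

Consider a semialgebraic curve in $\mathcal Z$ with $\phi=t\downarrow0$ and $G=O(t)$. The support of $x(t)$ is eventually constant, so $1=\langle v,x'\rangle$. With $\hat U=U/p$ and $\hat V=V/q$, Lemma 2.3 turns this into
$$1=E\,s'/s+p\langle v_1,\hat U'\rangle+q\langle v_2,\hat V'\rangle .$$
The last two terms tend to zero, because $\hat U$ and $\hat V$ are bounded. Write $s\sim bt^{-\mu}$, where $\mu\ge0$ since $s\geq c$. Since $|E|\le G=O(t)$, we must have $\mu>0$. With $\ell=1/\mu\in\mathbb Q$, we obtain
$$E/\phi\to-\ell,\qquad \log\phi/\log s\to-\ell,\qquad s\to\infty .\tag{2.3}$$

Let $\mathcal E$ be the set of real numbers $\ell$ such that $E/\phi\to-\ell$ along some sequence in $\mathcal Z$ with $\phi\to0$ and $G/\phi$ bounded. This set is semialgebraic. By curve selection in the $(\phi,E/\phi)$-plane and semialgebraic choice, each of its elements comes from a curve as above. Thus $\mathcal E$ consists of positive rationals, and so it is finite.

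Let $\Omega\subset\mathcal Z$ be the semialgebraic set where (2.2) fails for all $\ell\in\mathcal E$. If $\phi$ is bounded away from zero on $\Omega$, we are done. Otherwise $\Gamma(t)=\inf\{G:(x,v)\in\Omega,\ \phi=t\}$ is defined for all small $t$. If $\Gamma(t)=O(t)$, semialgebraic choice gives a curve in $\Omega$ with $G=O(t)$, contradicting (2.3). Hence $\Gamma(t)\sim bt^\theta$ with $\theta<1$, and every sufficiently small $\epsilon_0$ works. ∎

## 3. The algorithm and its convergence

Starting from $x^{-1}=x^0\ge0$, put
$$x^{k,0}=x^k,\qquad x^{k,1}=(U^{k+1},V^k),\qquad x^{k,2}=x^{k+1},\qquad \Delta_i^k=x_i^{k+1}-x_i^k .$$
For $i=1,2$, BIBPA takes $x^{k,i}$ to be the minimizer of
$$\Big\langle\nabla_if(x^{k,i-1})-\tfrac{\alpha_i^k}{\gamma_i^k}\Delta_i^{k-1},\,y_i\Big\rangle+\tfrac1{\gamma_i^k}D_{h_i}(y,x^{k,i-1})\tag{3.1}$$
over all $y\ge0$ that differ from $x^{k,i-1}$ only in block $i$. For all our kernels, the $V$-step is a projection, and the $U$-step is a projection followed by a scalar equation.

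**Assumption 3.1** (requirements on the parameters)**.** There are $\underline\gamma,\varrho,\delta_1,\delta_2>0$ such that $\alpha_i^k\ge0$, $\gamma_i^k\ge\underline\gamma$ and
$$\frac{\alpha_i^k}{\sigma_i\gamma_i^k}+\varrho\le\delta_i\le\frac1{\gamma_i^k}-L_i-\frac{\alpha_i^k}{\sigma_i\gamma_i^k}-\varrho .$$

This is the condition of [1], with the positive margin that its global convergence proof uses. It implies $\alpha_i^k\le\sigma_i/2$ and $1/\gamma_i^k\ge L_i+\varrho$. Assumptions 2.1 and 3.1 hold from now on.

The optimality condition of (3.1) says that
$$n_i^k=-\nabla_if(x^{k,i-1})-\tfrac1{\gamma_i^k}\big(\nabla_ih_i(x^{k,i})-\nabla_ih_i(x^{k,i-1})-\alpha_i^k\Delta_i^{k-1}\big)\tag{3.2}$$
is normal to the orthant at $x_i^{k+1}$. Thus $v^k=\nabla f(x^{k+1})+n^k\in\partial\Phi(x^{k+1})$. In particular, with $U=U^{k+1}$ and $\tau_2=\tau_2(x^{k+1})$,
$$v_2^k=U^TU\Delta_2^kU^TU-\frac{\tau_2}{\gamma_2^k}\Delta_2^k+\frac{\alpha_2^k}{\gamma_2^k}\Delta_2^{k-1}.\tag{3.3}$$

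Define $D_i^k=D_{h_i}(x^{k,i},x^{k,i-1})$ and the Lyapunov sequence
$$\mathcal L_k=f(x^k)+\sum_i\tfrac{\delta_i\sigma_i}2\|\Delta_i^{k-1}\|^2 .$$

**Proposition 3.2** (descent property)**.** *The sequence $(\mathcal L_k)$ is nonincreasing. With $d_k=\sqrt{\mathcal L_k-\mathcal L_{k+1}}$, we have*
$$D_i^k+\|\Delta_i^k\|^2+\|\Delta_i^{k-1}\|^2+|\langle\nabla_if(x^{k,i-1}),\Delta_i^k\rangle|\le Cd_k^2\qquad(i=1,2),$$
$$\mathcal L_k-Cd_k^2\le f(x^{k,i})\le\mathcal L_k\qquad(i=0,1,2).$$

*Proof.* Compare the values of (3.1) at $x^{k,i}$ and $x^{k,i-1}$. Proposition 2.2, Young's inequality and $D_i^k\ge\frac{\sigma_i}2\|\Delta_i^k\|^2$ give
$$f(x^{k,i})+\tfrac{\delta_i\sigma_i}2\|\Delta_i^k\|^2+\varrho\big(D_i^k+\tfrac{\sigma_i}2\|\Delta_i^{k-1}\|^2\big)\le f(x^{k,i-1})+\tfrac{\delta_i\sigma_i}2\|\Delta_i^{k-1}\|^2 .$$
Summing over $i$ bounds $D_i^k$, $\|\Delta_i^k\|^2$ and $\|\Delta_i^{k-1}\|^2$, and the bounds on $f(x^{k,i})$ follow. Proposition 2.2 then bounds the inner product. ∎

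Let $f^\star=\lim\mathcal L_k$ and $\phi_k=\mathcal L_k-f^\star$. If some $\phi_k$ vanishes, the sequence is eventually constant at a critical point. We therefore assume $\phi_k>0$ in this section. Since $d_k^2=\phi_k-\phi_{k+1}$, comparison with an integral gives
$$\sum_{j\ge k}d_j^2\phi_j^{-\theta}\le\frac{\phi_k^{1-\theta}}{1-\theta}\qquad(0\le\theta<1).\tag{3.4}$$

**Lemma 3.3** (radial equation)**.** *Let $\pi_i^k=\rho_i^{k+1}(\rho_i^{k+1}-\rho_i^k)$. Then*
$$\kappa_i^k\pi_i^k=\alpha_i^k\pi_i^{k-1}-\gamma_i^ke_iE(x^{k,i-1})+O(d_k^2),\tag{3.5}$$
*where $\kappa_i^k\ge\sigma_i$ is the second derivative of $h_i$ in $\rho_i$ at a point between $\rho_i^k$ and $\rho_i^{k+1}$.*

*Proof.* Take the inner product of (3.2) with $x_i^{k+1}$; the left side gives zero. With $\tau=\tau_i(x^{k,i-1})$, the kernel term is
$$\kappa_i^k\pi_i^k+\tau\big(\rho_i^k\rho_i^{k+1}-\langle x_i^k,x_i^{k+1}\rangle\big).$$
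The second summand lies in $[0,D_i^k]$, because $D_i^k$ is its sum with the Bregman distance of $h_i$ as a function of $\rho_i$. By Proposition 3.2,
$$\langle\Delta_i^{k-1},x_i^{k+1}\rangle=\pi_i^{k-1}+O(d_k^2),\qquad \langle\nabla_if(x^{k,i-1}),x_i^{k+1}\rangle=e_iE(x^{k,i-1})+O(d_k^2).\qquad∎$$

**Corollary 3.4** (boundedness at high levels)**.** *If $f^\star\ge f(0)$, then $(x^k)$ is bounded.*

*Proof.* Since $E=f-f(0)+\frac12\|Y\|^2$, we have $E(x^{k,i-1})\ge-Cd_k^2$. By (3.5), the positive parts satisfy $(\pi_i^k)_+\le\frac12(\pi_i^{k-1})_++Cd_k^2$, so they are summable. Finally, $(\rho_i^{k+1})^2-(\rho_i^k)^2\le2\pi_i^k$. ∎

Below, $p,q,s,\rho_i,\tau_i,w_i,W$ without an index are evaluated at $x^k$.

**Proposition 3.5** (scale-invariant subgradient bounds)**.** *Fix $c_*>0$. If $\mathcal L_k\le f(0)-c_*$ and $d_k$ is sufficiently small, then:*

1. *$\|Y(x^{k,i})\|\asymp1$, $s\ge c$, and $\|\Delta_i^k\|/\rho_i\le Cd_k/\sqrt{w_i}\le Cd_k/s$;*
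2. *$\rho_i\|v_i^k\|\le C\sqrt{w_i}\,d_k$;*
3. *$E(x^{k,i})=E(x^{k+1})+O(d_k)$ and $|E(x^{k+1})|\le C\sqrt{w_2}\,d_k$.*

*The constants and the threshold for $d_k$ depend only on $X$, $c_*$ and the constants in Assumptions 2.1 and 3.1.*

*Proof.* The inequality $f\le f(0)-c_*$ implies $c_*/\|X\|\le\|Y\|\le2\|X\|$. By nonnegativity, $\|x_i^k+t\Delta_i^k\|\ge(1-t)\rho_i$ for $t\in[0,1]$. Integrating (2.1) along this segment gives $D_i^k\ge c\,\tau_i(x^{k,i-1})\|\Delta_i^k\|^2$. Applying this first for $i=1$ and then for $i=2$ proves (1). In particular, $p,q,s,\tau_i,w_i$ change by a factor $1+O(d_k)$ during the step.

By homogeneity, $\|\nabla^2_{ij}f\|\le C(s^2+s)/(\rho_i\rho_j)$. Hence (1) gives
$$\rho_i\|\nabla_if(x^{k+1})-\nabla_if(x^{k,i-1})\|\le Csd_k\le C\sqrt{w_i}\,d_k .$$
The remaining terms of (3.2) contribute at most $C\rho_i(\tau_i\|\Delta_i^k\|+d_k)\le C\sqrt{w_i}\,d_k$. This proves (2).

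By (1), $Y$ changes by $O(d_k)$ during the step. Together with (2) and $E(x^{k+1})=\langle v_2^k,V^{k+1}\rangle$, this proves (3). ∎

### 3.1. Slow and fast steps

In this subsection, $\nu_2\le\nu_1$ and $f^\star<f(0)$. Proposition 3.5 then applies for all large $k$. Since $s\ge c$,
$$w_1\asymp p^2+s^2(1+p)^{\nu_1-4},\qquad w_2\asymp q^2(1+p)^{\nu_2},\qquad W/w_1\asymp1+p^{-4}.\tag{3.6}$$

Take $\mathcal E$ from Proposition 2.4. Fix a rational $\eta>0$ with $4\eta\le\ell$ for all $\ell\in\mathcal E$. Then fix $0<\epsilon<\min\{\epsilon_0,\frac12\}$ with $10\epsilon\ell\le1$ for all $\ell\in\mathcal E$. All estimates below hold for large $k$.

Call step $k$ *slow* if $\sqrt W\,d_k\le\phi_k^{1-\epsilon}$, and *fast* otherwise. For a fast step, $d_k/\sqrt W\le d_k^2\phi_k^{\epsilon-1}$. Thus (3.4) gives
$$\sum_{k\ \rm fast}\phi_k^{-\epsilon/2}\,d_k/\sqrt{W_k}<\infty .\tag{3.7}$$

For a slow step, $d_k^2=o(\phi_k)$, so $f(x^{k+1})-f^\star\sim\phi_k\sim\phi_{k+1}$. Moreover, $G\le C\phi_k^{1-\epsilon}$ at $(x^{k+1},v^k)$, so Proposition 2.4 applies there. Writing $\xi_k=-E(x^{k+1})$, we obtain $\ell_k\in\mathcal E$ with
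$$|\xi_k/\phi_k-\ell_k|\le2\eta,\qquad s_{k+1}^{\ell_k+\eta}\phi_{k+1}\ge\tfrac12 .\tag{3.8}$$
Along slow steps, therefore, $s\to\infty$ and $\phi_k^{-\epsilon}\le Cs^{1/8}$. It follows that
$$\xi_k\asymp\phi_k,\qquad \sqrt W\,d_k\le Cs^{1/8}\phi_k,\qquad d_k=o(\phi_k).\tag{3.9}$$

Discard finitely many steps, and regard the first remaining one as fast. Put
$$\lambda_i^k=\log\frac{\rho_i^{k+1}}{\rho_i^k},\qquad t_k=\begin{cases}\phi_k/W_k,&k\text{ slow},\\0,&k\text{ fast},\end{cases}\qquad \zeta_k=\sum_{j\le k,\ j\text{ fast}}\big(\tfrac23\big)^{k-j}\frac{d_j}{\sqrt{W_j}} .$$
By (3.7), $\sum\zeta_k<\infty$.

**Lemma 3.6** (growth of the block norms)**.** *There are numbers $c_i^k\asymp1$ such that*
$$\lambda_i^k=\frac W{w_i}\big(c_i^kt_k+O(\zeta_k)\big).$$

*Proof.* Let $y^k=w_i\lambda_i^k/W$. Proposition 3.5(1) gives $|y^k|\le Cd_k/\sqrt W$, which settles the fast steps.

For a slow step, (3.5) and (3.9) give $\kappa_i^k\pi_i^k=\alpha_i^k\pi_i^{k-1}+\gamma_i^ke_i\xi_k(1+o(1))$. Here $\pi_i^k=(1+o(1))\rho_i^2\lambda_i^k$, $\kappa_i^k\asymp\tau_i$ and $0\le\alpha_i^k/\kappa_i^k\le\frac12$. The ratios of consecutive values of $\rho_i$, $w_i$ and $W$ tend to one. Hence
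$$y^k=\beta_ky^{k-1}+b_kt_k,\qquad 0\le\beta_k\le\tfrac23,\qquad b_k\asymp1 .$$
Iterate this relation back to the last fast step $j$. That step contributes $O(\zeta_k)$. The other terms are nonnegative, and their sum lies between $ct_k$ and $C\sum_{j<n\le k}(2/3)^{k-n}t_n$. The latter sum is $O(t_k)$, since $t_n/t_{n+1}\to1$ over consecutive slow steps. ∎

**Proposition 3.7** (shape of an unbounded sequence)**.** *If $(x^k)$ is unbounded, then infinitely many steps are slow, $p_k\to\infty$, $\liminf q_k>0$, and*
$$\sum_{k\ \rm fast}|\log(s_{k+1}/s_k)|<\infty .$$

*Proof.* By Lemma 3.6, (3.6) and the mean value theorem,
$$ct_k-C\zeta_k\le\log(1+p_{k+1}^4)-\log(1+p_k^4)\le C(t_k+\zeta_k).\tag{3.10}$$
Suppose that $\sum t_k<\infty$. Then $p$ is bounded, so $W\asymp w_2$, and Lemma 3.6 shows that $q$ is bounded too. Consequently $\sum t_k=\infty$. Thus infinitely many steps are slow, and $p_k\to\infty$.

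Let $\Lambda_k=p_k^{\nu_1-\nu_2}$. By (3.6), we now have $W\asymp w_1$ and
$$q^2W/w_2\asymp\Lambda_k\big(q^2+p^{2-\nu_1}\big).\tag{3.11}$$
We claim that $\Lambda_k\le\phi_k^{-\epsilon/2}$ eventually. This is clear if $\nu_1=\nu_2$. Otherwise $\Lambda_k\to\infty$, and for slow steps Proposition 3.5(3) and (3.9) give
$$\log(\phi_k/\phi_{k+1})\ge d_k^2/\phi_k\ge c\,\phi_k/w_2\ge c\Lambda_kt_k .$$
Hence $\sum_{j<k}t_j=o(\log(1/\phi_k))$, and (3.10) proves the claim. Since $\Lambda_{k+1}/\Lambda_k\to1$, (3.7) now yields $\sum\Lambda_k\zeta_k<\infty$.

Lemma 3.6 and (3.11) give
$$q_{k+1}^2-q_k^2\ge\Lambda_k\big(q^2+p^{2-\nu_1}\big)(ct_k-C\zeta_k),\qquad p_{k+1}^{2-\nu_1}-p_k^{2-\nu_1}\ge-Cp^{2-\nu_1}(t_k+\zeta_k).$$
For a small fixed $b>0$, the positive sequence $Q_k=q_k^2+bp_k^{2-\nu_1}$ therefore satisfies $Q_{k+1}\ge(1-C\Lambda_k\zeta_k)Q_k$. So it is bounded away from zero. As $p_k\to\infty$, we get $\liminf q_k>0$.

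It follows that $W\asymp w_1\asymp\Lambda_kw_2$. Hence $|\log(s_{k+1}/s_k)|\le Cd_k/\sqrt{w_2}\le C\Lambda_kd_k/\sqrt W$, which is summable over the fast steps. ∎

### 3.2. Global convergence

We keep the setting of Subsection 3.1. The next result shows that $V$ must change direction whenever it grows, and that this produces an additional decrease of the objective.

**Proposition 3.8** (growth explains only part of the decrease)**.** *Suppose that $(x^k)$ is unbounded. There is $c_0\in(0,1)$, independent of $\eta$ and $\epsilon$, such that all sufficiently late slow steps satisfy*
$$\xi_k\log(s_{k+1}/s_k)\le(1-c_0)d_k^2 .$$

*Proof.* Write $d=d_k$ and $\xi=\xi_k$. By Proposition 3.7, $s\to\infty$, $\tau_i\to\infty$ and $w_1\ge cw_2$. In particular, $\|\Delta_i^k\|=o(d)$. Define the angular part of the step by
$$\bar x_i=e^{\lambda_i^k}x_i^k,\qquad z_i=x_i^{k+1}-\bar x_i .$$
Then $\|z_i\|\le2\|\Delta_i^k\|$ and $\tau_i\|z_i\|^2=O(d^2)$.

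*Step 1: splitting the decrease.* Fix $i$, and let $F$ and $h$ be $f$ and $h_i$ as functions of block $i$ during its update. Since $\|\bar x_i\|=\|x_i^{k+1}\|$, we have $h(\bar x_i)=h(x_i^{k+1})$ and $\langle\bar x_i,z_i\rangle=-\frac12\|z_i\|^2$. Hence both
$$D_h(x_i^{k+1},x_i^k)-D_h(\bar x_i,x_i^k)\qquad\text{and}\qquad D_h(x_i^{k+1},\bar x_i)$$
equal $\frac12\tau_i\|z_i\|^2+o(d^2)$. The point $\bar x_i$ is feasible in (3.1), and $\langle\Delta_i^{k-1},z_i\rangle=o(d^2)$. Therefore
$$\langle\nabla F(x_i^k),z_i\rangle\le-\frac{\tau_i}{2\gamma_i^k}\|z_i\|^2+o(d^2).$$

Let $J$ be the derivative of $x_i\mapsto Y$ at $x_i^k$, so that $\|J\|\le Cs/\rho_i$. With $Y=Y(x^{k,i-1})$, homogeneity gives
$$\nabla F(\bar x_i)=e^{(e_i-1)\lambda_i^k}J^*\big(e^{e_i\lambda_i^k}Y-X\big).$$
As $Y$ is bounded,
$$|\langle\nabla F(\bar x_i)-\nabla F(x_i^k),z_i\rangle|\le Cs|\lambda_i^k|\,\|z_i\|/\rho_i\le Cd^2/s=o(d^2).$$
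Next, expand $F(\bar x_i)=\frac12\|e^{e_i\lambda_i^k}Y-X\|^2$. Using $\lambda_i^k=O(d/s)$ and Proposition 3.5(3), we get
$$F(\bar x_i)=F(x_i^k)-e_i\lambda_i^k\xi+o(d^2).$$
Proposition 2.2, applied at $\bar x_i$, now gives
$$F(x_i^k)-F(x_i^{k+1})\ge e_i\lambda_i^k\xi+\tfrac\varrho2\tau_i\|z_i\|^2-o(d^2).$$
Sum over $i$. Since $d^2\ge f(x^k)-f(x^{k+1})-o(d^2)$, we obtain
$$d^2\ge\xi\log(s_{k+1}/s_k)+\tfrac\varrho2\tau_2\|z_2\|^2-o(d^2).\tag{3.12}$$

*Step 2: the angular part is not small.* In this step, all quantities are evaluated at $x^{k+1}$. Let $\chi$ be diagonal, with $\chi_{jj}=1$ if $\|u_j\|\le ps^{-1/4}$ and $\chi_{jj}=0$ otherwise. Put $B=\chi V+V\chi$, so that $\|B\|\le2q$.

Nonnegativity gives $V_{jl}\|u_j\|\|u_l\|\le\|Y\|\le C$. Thus $V_{jl}\le Cqs^{-1/2}$ whenever $\chi_{jj}=\chi_{ll}=0$. All other entries have $B_{jl}\ge V_{jl}$, so
$$\langle B,V\rangle\ge q^2/2 .$$
On the other hand, Lemma 2.3, Proposition 3.5(2) and (3.9) give
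$$|\langle v_2^k,B\rangle|=|\langle v_1^k,U\chi\rangle|\le Cs^{-1/4}\sqrt W\,d=o(\xi).$$

Insert $\Delta_2^k=(1-e^{-\lambda_2^k})V+e^{-\lambda_2^k}z_2$ into (3.3). Since $\|U^TUVU^TU\|=\|U^TYU\|\le Cp^2$, we find $v_2^k=\mu V+R$ with a scalar $\mu$ and
$$q\|R\|\le Cq\big(\tau_2\|z_2\|+p^2|\lambda_2^k|+d\big)\le C\sqrt{w_2}\big(\sqrt{\tau_2}\|z_2\|+o(d)\big).$$
Pairing $v_2^k$ with $B$ yields $|\mu|q^2\le o(\xi)+Cq\|R\|$. Pairing it with $V$ yields $\xi\le|\mu|q^2+q\|R\|$. Hence $\xi\le Cq\|R\|$, and so
$$\tau_2\|z_2\|^2\ge c\,\xi^2/w_2-o(d^2).\tag{3.13}$$

*Step 3: conclusion.* If $\xi\log(s_{k+1}/s_k)\le d^2/2$, there is nothing to prove. Otherwise, the bound $\log(s_{k+1}/s_k)\le Cd/\sqrt{w_2}$ gives $\xi^2/w_2\ge cd^2$, and (3.12) and (3.13) prove the assertion. The parameters $\eta$ and $\epsilon$ entered only the $o(\cdot)$ terms, so $c_0$ does not depend on them. ∎

**Theorem 3.9** (unconditional global convergence)**.** *Let Assumptions 2.1 and 3.1 hold with $\nu_2\le\nu_1$. For every symmetric $X$ and every $x^0\ge0$, the sequence generated by BIBPA satisfies*
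$$\sum_k\|x^{k+1}-x^k\|<\infty$$
*and converges to a critical point $x^\star$ of $\Phi$. Moreover, $\|x^k-x^\star\|=O(k^{-\beta})$ for some $\beta>0$.*

*Proof.* Suppose that $(x^k)$ is unbounded. By Corollary 3.4, $f^\star<f(0)$, so the preceding results apply. Choose $\eta$ so small that
$$\frac{\ell-2\eta}{1-c_0}>\ell+\eta\qquad\text{for all }\ell\in\mathcal E .$$
Let $\ell$ be the smallest value that $\ell_k$ takes infinitely often. By (3.8) and Proposition 3.8, every late slow step with $s_{k+1}>s_k$ satisfies
$$\log\frac{\phi_k}{\phi_{k+1}}\ge\frac{d_k^2}{\phi_k}\ge\frac{\ell-2\eta}{1-c_0}\log\frac{s_{k+1}}{s_k}.$$
The inequality between the outer terms is trivial if $s_{k+1}\le s_k$. By Proposition 3.7, the fast steps change $\log s$ by a summable amount. Summation therefore gives
$$\log(1/\phi_k)\ge\frac{\ell-2\eta}{1-c_0}\log s_k-C .$$
However, (3.8) gives $\log(1/\phi_k)\le(\ell+\eta)\log s_k+\log2$ infinitely often, and $s_k\to\infty$. This contradiction shows that $(x^k)$ is bounded.

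The rest is the standard argument. By boundedness and (3.2), $\|v^k\|\le Cd_k$. The function $\Phi$ is semialgebraic and continuous on its closed domain. The Łojasiewicz inequality [4, Theorem 3.1] and compactness thus give $\theta\in(\frac12,1)$ such that $|f(x^{k+1})-f^\star|^\theta\le C\|v^k\|$ for large $k$.

With Proposition 3.2, this yields $\phi_k^\theta\le Cd_k$. By (3.4),
$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le C\sum_{j\ge k}d_j^2\phi_j^{-\theta}\le C\phi_k^{1-\theta}.$$
The limit is critical because $v^k\to0$. Finally, $\phi_k^{2\theta}\le C(\phi_k-\phi_{k+1})$ implies $\phi_{k+1}^{1-2\theta}-\phi_k^{1-2\theta}\ge c$. This gives the rate with $\beta=(1-\theta)/(2\theta-1)$. ∎

## 4. Divergence when the second kernel grows faster

We return to the example of Subsection 2.3. When $\nu_2>\nu_1$, the block $V$ slows down so much that the weight $V_{11}$ is never removed. The method can then suppress the term $V_{11}u_1u_1^T$ only by shrinking $u_1$ and enlarging $u_2$ indefinitely.

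**Theorem 4.1** (divergence on the graph with one edge)**.** *Let Assumption 2.1 hold with $\nu_2>\nu_1$, and let $m=r=2$ and $X=X_\circ$. Fix the constants in Assumption 3.1. There is a nonempty open set of positive starting points such that, for every choice of parameters satisfying that assumption,*
$$\|U^k\|\to\infty\qquad\text{and}\qquad f(x^k)\ge c\,(k+1)^{-4/\nu_1},$$
*where $c>0$ may depend on the starting point.*

*Proof.* Define
$$N_j(V)=\sum_l(V_{jl}^2+V_{lj}^2),\qquad \mathcal R=\{x\ge0:\ |N_1-4|\le\tfrac12,\ |N_2-2|\le\tfrac12\}.$$
We start at any positive $x^0$ with $|N_1-4|<\frac14$, $|N_2-2|<\frac14$ and $f(x^0)<f_0$, where the small constant $f_0>0$ is chosen below. This set is open. It is nonempty, because it contains small positive perturbations of $(U_a,V_\circ)$ for small $a$.

*Step 1: small values in $\mathcal R$ force $U$ to be large.* We have $N_1+N_2=2q^2$ and $N_1-N_2=2(V_{11}^2-V_{22}^2)$. On $\mathcal R$, therefore, $q\asymp1$ and $V_{11}^2\ge\frac12$. By nonnegativity,
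$$V_{11}\|u_1\|^2+V_{22}\|u_2\|^2\le\operatorname{tr}Y\le2\sqrt f .$$
In particular $\|u_1\|\le Cf^{1/4}$, and
$$1-\sqrt{2f}\le Y_{12}\le\sum_{j,l}V_{jl}\|u_j\|\|u_l\|\le2\sqrt f+Cf^{1/4}p .$$
For small $f_0$, every point of $\mathcal R$ with $f<f_0$ thus satisfies
$$f>0,\qquad p\ge cf^{-1/4}\ge1,\qquad w_i\asymp p^{\nu_i}.\tag{4.1}$$

*Step 2: a lower bound on the steps.* Since $d_k^2\le\mathcal L_k\le f(x^0)<f_0$, Proposition 3.5 applies from $k=0$, with constants that are uniform for small $f_0$. Apply Proposition 2.4 with $f^\star=0$ and a small $\eta$. For small $f>0$, either $G>f^{1-\epsilon_0}$ or $G\ge|E|\ge cf$. In both cases $f\le CG$. Hence, if $x^k\in\mathcal R$,
$$\mathcal L_k\le f(x^{k+1})+Cd_k^2\le Cp^{\nu_2/2}d_k .\tag{4.2}$$

*Step 3: the iterates stay in $\mathcal R$.* Suppose that $x^k\in\mathcal R$. Let $\chi_j$ be the $j$th diagonal matrix unit, and put
$$B_j=\chi_jV^{k+1}+V^{k+1}\chi_j=\tfrac12\nabla N_j(V^{k+1}).$$
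Lemma 2.3 and Proposition 3.5(2) give
$$|\langle v_2^k,B_j\rangle|=|\langle v_1^k,U^{k+1}\chi_j\rangle|\le Cp^{\nu_1/2}d_k .$$
Moreover, $\|\Delta_2^k\|\le Cp^{-\nu_2/2}d_k$, so $p^4\|\Delta_2^k\|\le Cp^{\nu_1/2}d_k$. Pairing (3.3) with $B_j$ therefore yields $|\langle\Delta_2^k,B_j\rangle|\le Cp^{\nu_1/2-\nu_2}d_k$.

Since $N_j$ is quadratic, (4.2) and (4.1) imply
$$|N_j(V^{k+1})-N_j(V^k)|\le Cp^{\nu_1/2-\nu_2}d_k\le Cp^{-(\nu_2-\nu_1)/2}\frac{d_k^2}{\mathcal L_k}\le C\mathcal L_k^{\omega-1}(\mathcal L_k-\mathcal L_{k+1}),$$
where $\omega=\min\{1,(\nu_2-\nu_1)/8\}>0$. The sum of the right-hand sides is at most $Cf_0^\omega/\omega$. Choose $f_0$ so that this is below $\frac14$. By induction, all iterates lie in $\mathcal R$.

*Step 4: conclusion.* If $p_k$ were bounded along a subsequence, then $d_k\to0$ and (4.2) would give $\mathcal L_k\to0$ along it. This contradicts (4.1), so $p_k\to\infty$.

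Proposition 3.5(1) also gives $|p_{k+1}^{\nu_1/2}-p_k^{\nu_1/2}|\le Cd_k$. Since $\sum d_k^2<\infty$, the Cauchy–Schwarz inequality yields $p_k^{\nu_1}=O(k+1)$. The lower bound on $f(x^k)$ now follows from (4.1). ∎

**Corollary 4.2** (sharp kernel condition)**.** *Let $m,r\ge2$, and let Assumptions 2.1 and 3.1 hold. The following statements are equivalent:*

(a) *$\nu_2\le\nu_1$;*

(b) *for every symmetric $X$ and every $x^0\ge0$, BIBPA converges to a critical point of $\Phi$;*

(c) *for every adjacency matrix $X$ and every $x^0\ge0$, BIBPA has a cluster point.*

*Proof.* Theorem 3.9 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, pad the data and the starting point of Theorem 4.1 with zeros. The added entries have zero partial derivatives, and the kernels depend only on norms. These entries therefore remain zero, and the padded sequence has no cluster point. ∎

## 5. Final remarks

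Block relative smoothness is a condition on one kernel at a time, and it suffices for descent. On SymTriNMF, convergence of the iterates also depends on how the two kernels compare with each other. For the family in Assumption 2.1, the exact requirement is $\nu_2\le\nu_1$. The kernels of [1] meet it with equality, so that method converges from every nonnegative starting point.

Our kernels have degree two in $\|V\|$, which keeps the $V$-step a projection. We have not classified kernels of higher degree in $\|V\|$. For those, the ratio $w_1/w_2$ can grow like a power of $s$, and (3.7) no longer controls the fast steps of both blocks.
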